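# BIAS ROBUST ESTIMATES OF SCALE UNDER UNKNOWN CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For positive data the min-max bias M-estimate of scale is a scaled order statistic. We ask what takes its place when the data are censored. The log lifetime has a strictly log-concave density known up to translation, censoring is independent right or interval censoring with an unknown law, and a fraction $\varepsilon$ of the records is arbitrary. The answer is a quantile of the data after imputation from the fitted model. These imputed quantiles dominate the monotone M-estimates for all censoring laws and all $\varepsilon$ at once. They are also admissible among all functionals: a functional which is nowhere worse for inliers is nowhere better for outliers, and conversely. Under right censoring, every Kaplan–Meier quantile is strictly dominated by the corresponding imputed quantile. Finally, for right censoring and a hazard condition met by the Weibull, lognormal and log-logistic laws, we find the exact min-max bias over all functionals when only the uncensored fraction is bounded below.

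## 1. INTRODUCTION

Huber (1964) proved that the median minimizes the maximal asymptotic bias of translation equivariant estimates at a contaminated symmetric unimodal law. Martin and Zamar (1986, 1989) took up the scale of a positive variable, where outliers and inliers cause two different biases. Among monotone M-estimates both are best controlled by a jump function, which yields a scaled order statistic. Their first example is the exponential distribution. Exponential data are usually lifetimes, however, and lifetimes are usually censored, so that the order statistic cannot be computed. The obvious substitute is a quantile of the Kaplan–Meier (1958) curve. We show that when whole records can be in error, this is not the bias robust choice.

Robust estimation from censored data has been studied mainly through influence functions (Reid, 1981; Deléamont and Ronchetti, 2022) and breakdown points (Salibian-Barrera and Yohai, 2008). Replacing a censored score by its conditional expectation is an idea of Buckley and James (1979) and James (1986). The closest work to ours is Basak (1993), who derived the most robust scores of this kind in the infinitesimal sense. Our results hold for fixed $\varepsilon$, and most of them concern all functionals.

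For uncensored data, lower bounds over all functionals come from Huber's device of finding one distribution in two neighborhoods; see Rychlik and Zieliński (1987), Donoho and Liu (1988) and He and Simpson (1993). The new difficulty is that the censoring law is an infinite dimensional nuisance parameter, and the two neighborhoods may use different censoring laws. We find the least favorable second law explicitly. It is a likelihood ratio reweighting of the first.

Suppose the lifetime $X$ has distribution $G_\sigma(x)=G(x/\sigma)$, write $\bar G=1-G$, and let the $i$th record be a point or interval $A_i$ containing the $i$th lifetime. The *imputed quantile* with jump point $a$ is

$$\hat s_n=\inf\Big\{s:\ \frac1n\sum_{i=1}^n G_s(X>as\mid X\in A_i)\le \bar G(a)\Big\}. \tag{1.1}$$

It requires no estimate of the censoring law. Without censoring it is the scaled order statistic.

Section 2 shows that the estimates (1.1) dominate the monotone M-estimates. Section 3 contains the results over all functionals: admissibility of (1.1), a bias bound which is optimal at every censoring law simultaneously, and, for right censoring, the min-max bias and breakdown point. Section 4 proves that (1.1) dominates the Kaplan–Meier quantile, and Section 5 gives numerical values for the exponential distribution. The main arguments are given in the text, and the routine ones are collected in Section 6.

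## 2. THE CENSORED SCALE PROBLEM

### 2.1 Censoring and Contamination

We assume throughout:

**(A1)** $G$ has a positive density $g$ on $(0,\infty)$, and $\log g(e^y)$ is strictly concave in $y$.

Then $g$ is continuous, and $xg(x)\to0$ as $x\to0$ or $\infty$. Writing $g_s$ for the density of $G_s$, the ratio $g_\sigma/g_s$ is strictly decreasing when $\sigma<s$. This is the strict form of the monotone likelihood ratio condition of Martin and Zamar. It holds for the Weibull, gamma, lognormal, log-logistic and positive normal laws.

An *inspection set* is a closed set $I\subset[0,\infty]$ containing $0$ and $\infty$. It divides $(0,\infty)$ into *cells*: the single points of $I$, and the open intervals, or *gaps*, which form its complement. Let $I(x)$ be the cell containing $x$. We observe $A=I(X)$, where $I$ is random and independent of $X$. There are two schemes.

- *Right censoring:* $I=[0,C]\cup\{\infty\}$ with $0\le C\le\infty$. A record is a point $\{x\}$ or a half line $(c,\infty)$.
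- *Interval censoring:* $I$ is arbitrary. A record is any point or open interval. This includes grouped, current status and doubly censored data.

Fix either scheme. A *mechanism* $\nu$ is any law of $I$ in that scheme, other than the point mass at $\{0,\infty\}$. Let $\nu_*$ be the uncensored mechanism, for which $I=[0,\infty]$, and let $P_{\sigma,\nu}$ be the law of $A$. For $\theta=(\sigma,\nu,\varepsilon)$ with $0<\varepsilon<1$, put $\tau=\varepsilon/(1-\varepsilon)$ and

$$\mathbf F(\theta)=\{(1-\varepsilon)P_{\sigma,\nu}+\varepsilon H\}=\{F:\ F\ge(1-\varepsilon)P_{\sigma,\nu}\},$$

where $H$ and $F$ range over all probability laws on the records of the scheme.

A *functional* is any map $T$ from such laws to $[0,\infty]$. Its maximal and minimal scales are

$$s^+(T;\theta)=\sup_{F\in\mathbf F(\theta)}T(F)/\sigma,\qquad s^-(T;\theta)=\inf_{F\in\mathbf F(\theta)}T(F)/\sigma .$$

We say that $T$ *dominates* $T'$ if $s^+(T;\theta)\le s^+(T';\theta)$ and $s^-(T;\theta)\ge s^-(T';\theta)$ for all $\theta$. The domination is *strict* if some inequality is strict. A functional is *admissible* if no functional strictly dominates it.

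### 2.2 M-estimates and Their Extreme Scales

An M-estimate equates the average of $\psi(A_i/s)$ to a constant $b$. Since $\nu$ is unknown, Fisher consistency leaves no freedom in scoring the censored records.

**Lemma 2.1:** A bounded measurable $\psi$ satisfies $\int\psi\,dP_{1,\nu}=b$ for all $\nu$ if and only if
$$\psi(A)=E_G[\chi(X)\mid X\in A],\qquad b=E_G\chi(X),$$
where $\chi(x)=\psi(\{x\})$.

Let $\mathbf C$ be the class of nondecreasing $\chi$ with $\chi(0+)=0$ and $\sup\chi=1$. For $\chi\in\mathbf C$ write $\psi_s(A)=\psi(A/s)$, and set

$$S_\chi(F)=\inf\Big\{s:\int\psi_s\,dF\le b\Big\},\qquad h(s)=\int\psi_s\,dP_{\sigma,\nu},$$

with $\inf\emptyset=\infty$. For the jump function $\chi_a(x)=1\{x>a\}$ we write $S_a$. This is the functional of (1.1), and $b=\bar G(a)$.

**Lemma 2.2:** $\psi_s(A)$ is nonincreasing in $s$. The function $h$ is continuous and strictly decreasing, with $h(\sigma)=b$. Moreover
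$$\sigma s^+(S_\chi;\theta)=\inf\{s:(1-\varepsilon)h(s)+\varepsilon\le b\}, \tag{2.1}$$
$$\sigma s^-(S_\chi;\theta)=\inf\{s:(1-\varepsilon)h(s)\le b\}. \tag{2.2}$$

*REMARK 2.1:* For $F\in\mathbf F(\theta)$ it follows that $\int\psi_s\,dF$ is strictly decreasing in $s$. By the strong law, the sample estimate therefore converges almost surely to $S_\chi(F)$.

### 2.3 Optimality of Jump Functions

Define the imputed lifetime distribution

$$M_sF=\int G_s(\,\cdot\mid A)\,dF(A),$$

where $G_s(\cdot\mid\{x\})$ is the point mass at $x$. This is one step of the self-consistency iteration of Efron (1967) and Turnbull (1976), started at $G_s$. Note that $\int\psi_s\,dF=\int\chi(x/s)\,dM_sF(x)$.

Given scales $\sigma$ and $s$, let $L(A)=G_\sigma(A)/G_s(A)$ for a gap, and $L(\{x\})=g_\sigma(x)/g_s(x)$.

**Lemma 2.3:** For each $I$, the function $x\mapsto L(I(x))$ has $G_s$-mean one. It is nonincreasing if $s>\sigma$ and nondecreasing if $s<\sigma$. The law $M_sP_{\sigma,\nu}$ has density
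$$m(x)=\int L(I(x))\,d\nu(I)$$
with respect to $G_s$. In particular $M_sP_{s,\nu}=G_s$.

*Proof:* Fix $I$. Under $G_s$, $L(I(X))$ is the conditional expectation of $(g_\sigma/g_s)(X)$ given the cell of $X$. Averaging over intervals preserves the mean and preserves monotonicity. For bounded $\varphi$,
$$E_\sigma\big\{E_s[\varphi(X)\mid I(X)]\big\}=E_s\big\{\varphi(X)L(I(X))\big\}.$$
Now integrate over $I$. □

**Theorem 2.1:** Let $\chi\in\mathbf C$, and define $a$ by $\bar G(a)=E_G\chi(X)$. Then $S_a$ dominates $S_\chi$. The domination is strict unless $\chi=\chi_a$ almost everywhere.

*Proof:* Let $h_\chi$ and $h_a$ be the two $h$ functions. Since $\chi$ and $\chi_a$ have the same $G$-mean,
$$h_\chi(s)-h_a(s)=\int(\chi-\chi_a)(x/s)\,\{m(x)-m(as)\}\,dG_s(x).$$
The first factor is nonnegative for $x\le as$ and nonpositive for $x>as$. By Lemma 2.3 the integral is nonnegative for $s>\sigma$ and nonpositive for $s<\sigma$. The infimum in (2.1) exceeds $\sigma$ and that in (2.2) is less than $\sigma$, so domination follows.

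For $\nu=\nu_*$ the function $m$ is strictly monotone. Thus $h_\chi(s)>h_a(s)$ for all $s>\sigma$ unless $\chi=\chi_a$ a.e., and this makes the inequality for $s^+$ strict when $\varepsilon$ is small. □

For $\nu=\nu_*$ this is the argument of Lemma 2.3 of Martin and Zamar (1986). The point here is that one and the same $a$ works for every mechanism.

## 3. MIN–MAX RESULTS OVER ALL FUNCTIONALS

### 3.1 Least Favorable Pairs

Fix $t>0$. Let $\mathcal A^-$ be the set of records contained in $(0,t]$, let $\mathcal A^+$ be the set of those contained in $(t,\infty)$, and let $\mathcal A^0$ be the set of gaps containing $t$. If $as=t$, the score $\psi_s$ of $S_a$ equals $0$ on $\mathcal A^-$ and $1$ on $\mathcal A^+$.

**Lemma 3.1:** Let $L$ correspond to the scales $\sigma$ and $\sigma'$. Let $w(I)$ be measurable and lie between the left and right limits of $L(I(\cdot))$ at $t$; for example, $w(I)=L(I(t))$. Put
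$$\bar w=\int w\,d\nu,\qquad d\nu'=w\,d\nu/\bar w,\qquad P=P_{\sigma,\nu},\qquad Q=\bar w\,P_{\sigma',\nu'}.$$
Then $P=Q$ on $\mathcal A^0$. If $\sigma'>\sigma$, then $P\ge Q$ on $\mathcal A^-$ and $P\le Q$ on $\mathcal A^+$. If $\sigma'<\sigma$, these inequalities are reversed.

*Proof:* A positive monotone function with $G_{\sigma'}$-mean one is bounded near $t$ as follows:
$$0<w(I)\le 1/\min\{G_{\sigma'}(t),\bar G_{\sigma'}(t)\}. \tag{3.1}$$
Hence $\nu'$ is a mechanism of the same scheme. For fixed $I$, the signed measure $P_{\sigma,I}-w(I)P_{\sigma',I}$ has density $L-w(I)$ with respect to $P_{\sigma',I}$. This density vanishes on a gap containing $t$, and by Lemma 2.3 it has the stated signs on the cells to either side. Integration over $I$ gives $P-Q$. □

The reweighting makes the two models agree on every record which does not reveal whether $X>t$.

### 3.2 Admissibility of the Imputed Quantiles

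The next theorem says that each of the two extreme scales of $S_a$ is the best possible, at every $\theta$, given the other. Neither equivariance nor consistency is required of $T$.

**Theorem 3.1:** Fix $a>0$, and let $T$ be any functional.

(i) If $s^-(T;\theta)\ge s^-(S_a;\theta)$ for all $\theta$, then $s^+(T;\theta)\ge s^+(S_a;\theta)$ for all $\theta$.

(ii) If $s^+(T;\theta)\le s^+(S_a;\theta)$ for all $\theta$, then $s^-(T;\theta)\le s^-(S_a;\theta)$ for all $\theta$.

*Proof:* (i) Fix $\theta$ and $s$ with $\sigma<s<\sigma s^+(S_a;\theta)$, and put $t=as$. It suffices to find $F\in\mathbf F(\theta)$ with $T(F)\ge s$.

We first spend part of the contamination on uncensored observations. The quantity
$$(1-\varepsilon)h(s)+\eta\bar G_\sigma(t)+\varepsilon-\eta$$
exceeds $b$ at $\eta=0$ by (2.1). It is less than $b$ at $\eta=\varepsilon$, because $s>\sigma$. Choose $\eta\in(0,\varepsilon)$ at which it equals $b$. Set $\varepsilon_1=\varepsilon-\eta$, and define $\nu_1$ by
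$$(1-\varepsilon_1)\nu_1=(1-\varepsilon)\nu+\eta\nu_*.$$
Then $\mathbf F(\sigma,\nu_1,\varepsilon_1)\subset\mathbf F(\theta)$, and $P=P_{\sigma,\nu_1}$ satisfies
$$(1-\varepsilon_1)\int\psi_s\,dP+\varepsilon_1=b. \tag{3.2}$$

For $\sigma'\ge\sigma$, apply Lemma 3.1 to $\nu_1$ with $w(I)=L(I(t))$, and let $\Phi(\sigma')=(Q-P)(\mathcal A^+)$. Then $\Phi(\sigma)=0$, and $\Phi$ is continuous by (3.1) and dominated convergence. Every $I$ contributes a nonnegative amount to $\Phi$. Keeping only the uncensored component gives
$$\Phi(\sigma')\ge\eta\Big\{\frac{g_\sigma(t)}{g_{\sigma'}(t)}\bar G_{\sigma'}(t)-\bar G_\sigma(t)\Big\}\to\infty\qquad(\sigma'\to\infty).$$
So we may choose $\sigma'>\sigma$ with $(1-\varepsilon_1)\Phi(\sigma')=\varepsilon_1$.

Now $F=(1-\varepsilon_1)\max(P,Q)$ is a probability law. By Lemma 3.1 it has two representations,
$$F=(1-\varepsilon_1)P+\varepsilon_1H^+=(1-\varepsilon')P_{\sigma',\nu'}+\varepsilon'H^-, \tag{3.3}$$
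where $H^\pm$ is concentrated on $\mathcal A^\pm$ and $1-\varepsilon'=(1-\varepsilon_1)\bar w$. Here $\varepsilon'>0$, since the uncensored component and (A1) give $(P-Q)(\mathcal A^-)>0$. Thus $F$ belongs both to $\mathbf F(\theta)$ and to $\mathbf F(\theta')$, where $\theta'=(\sigma',\nu',\varepsilon')$.

Integrating $\psi_s$ against both sides of (3.3), and using (3.2), we obtain
$$b=(1-\varepsilon')\int\psi_s\,dP_{\sigma',\nu'}.$$
By Lemma 2.2 this means that $\sigma's^-(S_a;\theta')=s$. The hypothesis now yields $T(F)\ge\sigma's^-(T;\theta')\ge s$.

(ii) Take $\sigma s^-(S_a;\theta)<s<\sigma$ and $t=as$. Choose $\eta\in(0,\varepsilon)$ with $(1-\varepsilon)h(s)+\eta\bar G_\sigma(t)=b$, and define $\varepsilon_1,\nu_1,P$ as before. For $\sigma'\le\sigma$ use $\Phi(\sigma')=(Q-P)(\mathcal A^-)$. This is at least
$$\eta\{g_\sigma(t)G_{\sigma'}(t)/g_{\sigma'}(t)-G_\sigma(t)\},$$
which tends to infinity as $\sigma'\to0$. We therefore obtain (3.3) with $H^+$ and $H^-$ interchanged. Integrating $\psi_s$ gives
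$$b=(1-\varepsilon')\int\psi_s\,dP_{\sigma',\nu'}+\varepsilon'.$$
Hence $\sigma's^+(S_a;\theta')=s$, and $T(F)\le s$. □

Theorems 2.1 and 3.1 together give a complete classification.

**Corollary 3.1:** For $\chi\in\mathbf C$, $S_\chi$ is admissible among all functionals if and only if $\chi$ is almost everywhere a jump function.

### 3.3 A Bias Bound Which Is Optimal at Every Mechanism

Suppose now that $\varepsilon$ is given and that we report a set $\Theta(F)$ of possible scales. Call $\Theta$ *valid* if $\sigma\in\Theta(F)$ whenever $F\in\mathbf F(\sigma,\nu,\varepsilon)$ for some $\nu$. Its *reach* at $(\sigma,\nu)$ is the union of the sets $\Theta(F)$ over $F\in\mathbf F(\sigma,\nu,\varepsilon)$. Define

$$\Theta_\varepsilon(F)=\{s:\ 0\le M_sF(t,\infty)-(1-\varepsilon)\bar G_s(t)\le\varepsilon\ \text{ for all }t\},$$
$$D(s)=\sup_t|M_sP_{\sigma,\nu}(t,\infty)-\bar G_s(t)|.$$

Let $d$ denote total variation distance.

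**Theorem 3.2:** For every $\sigma$, $\nu$ and $s$,
$$\min_{\nu'}d(P_{\sigma,\nu},P_{s,\nu'})=D(s). \tag{3.4}$$
The rule $\Theta_\varepsilon$ is valid, and its reach at $(\sigma,\nu)$ is $\{s:D(s)\le\tau\}$. At every $(\sigma,\nu)$, the reach of any valid rule contains this set.

*Proof:* $M_s$ is a Markov kernel and $M_sP_{s,\nu'}=G_s$, so the left side of (3.4) is at least $D(s)$.

Conversely, $m$ is monotone with mean one, so there is a $t$ such that $1$ lies between $m(t-)$ and $m(t+)$. A fixed convex combination $w(I)$ of the one-sided limits of $L(I(\cdot))$ at $t$ then has $\bar w=1$. Lemma 3.1 with $\sigma'=s$ gives $Q=P_{s,\nu'}$ and
$$d(P,Q)=\Big|\int G_s(X>t\mid A)\,d(Q-P)(A)\Big|=|\bar G_s(t)-M_sP(t,\infty)|\le D(s).$$
This proves (3.4).

If $F\in\mathbf F(\sigma,\nu,\varepsilon)$, then for all $s$ and $t$,
$$0\le M_sF(t,\infty)-(1-\varepsilon)M_sP_{\sigma,\nu}(t,\infty)\le\varepsilon.$$
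Taking $s=\sigma$ proves validity. If $s\in\Theta_\varepsilon(F)$, subtracting the defining inequalities gives $(1-\varepsilon)D(s)\le\varepsilon$.

Finally, the $\varepsilon$-neighborhoods of two laws $P$ and $Q$ meet exactly when $(1-\varepsilon)\max(P,Q)$ has mass at most one, that is, when $d(P,Q)\le\tau$. So if $D(s)\le\tau$, some $F\in\mathbf F(\sigma,\nu,\varepsilon)$ also lies in some $\mathbf F(s,\nu',\varepsilon)$. Every valid rule must include $s$ at that $F$. □

Thus an optimization over all censoring mechanisms reduces to a single Kolmogorov distance.

### 3.4 Min-Max Bias and Breakdown for a Given Uncensored Fraction

From here on censoring is on the right. Put $R=\bar G_\sigma/\bar G_s$. By (A1), $R$ is nonincreasing for $s>\sigma$ and nondecreasing for $s<\sigma$. Conditioning on $C$ shows that for $S_a$,
$$h(s)=b\,E\,R(C\wedge as). \tag{3.5}$$

For fixed $\varepsilon$ and $0<q\le1$, let $B_q(T)$ be the supremum of $|\log(T(F)/\sigma)|$ over all $F\in\mathbf F(\sigma,\nu,\varepsilon)$ and all $(\sigma,\nu)$ with $\Pr(X\le C)\ge q$. We need a condition on the hazard rate $r=g/\bar G$:

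**(A2)** $\log r(e^y)$ is concave in $y$.

This holds for the Weibull, lognormal and log-logistic laws.

**Theorem 3.3:** If $\tau\ge q$, then $B_q(T)=\infty$ for every functional $T$. If $\tau<q$ and (A2) holds, then
$$\min_TB_q(T)=\tfrac12\log\rho,\qquad\text{where }\rho>1\text{ solves }\ d(G_1,G_\rho)=\tau/q.$$
Let $t$ be the point at which $g_1=g_\rho$, and let $\psi_s$ and $b$ be those of $S_a$ with $a=t/\rho$. The minimum is attained by $U/\sqrt\rho$, where
$$U(F)=\inf\Big\{s:\int\psi_s\,dF\le(1-\varepsilon)b\Big\}.$$

*Proof:* Let $\nu_q$ take $C=\infty$ with probability $q$, and $C=0$ otherwise. Then $d(P_{1,\nu_q},P_{s,\nu_q})=q\,d(G_1,G_s)$. When this is at most $\tau$ the two neighborhoods meet, and so $B_q(T)\ge\frac12\log s$. Since $d(G_1,G_s)$ increases continuously from $0$ to $1$ on $s\ge1$, both lower bounds follow.

For the upper bound we may take $\sigma=1$, and we show that $1\le U(F)\le\rho$. For $s<1$ we have $\int\psi_s\,dF\ge(1-\varepsilon)h(s)>(1-\varepsilon)b$, so $U(F)\ge1$.

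Now take $s=\rho$, and let $r_s$ be the hazard rate of $G_s$. By (A2), $r_\rho/r_1$ is nondecreasing. At $t$ it equals $R(t)<1$, because $g_1(t)=g_\rho(t)$. Hence for $c\le t$,
$$1-R(c)=\int_0^c\frac{g_1}{\bar G_\rho}\Big(1-\frac{r_\rho}{r_1}\Big)dx\ \ge\ G(c)\{1-R(t)\}.$$
It follows that $1-R(c\wedge t)\ge G(c)\{1-R(t)\}$ for all $c$. Also $b\{1-R(t)\}=d(G_1,G_\rho)$, and $E\,G(C)\ge q$. So (3.5) gives
$$b-h(\rho)\ge q\,d(G_1,G_\rho)=\tau.$$
Therefore $\int\psi_\rho\,dF\le(1-\varepsilon)h(\rho)+\varepsilon\le(1-\varepsilon)b$, and $U(F)\le\rho$. □

The min-max value is that of the uncensored problem with the contamination odds divided by $q$. Under (A2), no pattern of censoring is worse than losing the censored observations at time zero.

The optimal functional is (1.1) with different constants, and it is not in general Fisher consistent. Among the consistent estimates $S_a$, the median has a special place, and (A2) is not needed for this.

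**Theorem 3.4:** $B_q(S_a)$ is finite if and only if
$$\tau<q\min\{b/(1-b),\ (1-b)/b\}.$$
Thus the imputed median ($b=\frac12$) is the only $S_a$ which attains $q/(1+q)$, the largest possible breakdown point over this class of mechanisms.

## 4. THE KAPLAN–MEIER QUANTILES

For a law $F$ of right censored records, let $Z$ be the recorded time and $Y(u)=F(Z\ge u)$. Let $N_1$ and $N_0$ be the subdistributions of $Z$ on failures and on censored records. The Kaplan–Meier curve and its scaled quantile are

$$\bar K(t)=\prod_{u\le t}\Big(1-\frac{dN_1(u)}{Y(u)}\Big),\qquad K_a(F)=\frac1a\inf\{t:\bar K(t)\le b\},$$

with $b=\bar G(a)$ and $0/0=0$. The following version of the Duhamel equation (Gill and Johansen, 1990) links $\bar K$ to imputation.

**Lemma 4.1:** Let $e(u)=M_sF(u,\infty)/\bar G_s(u)$ and $\kappa(u)=\bar K(u-)/Y(u)$. Suppose that $Y(t)>0$ and $e(t)=1$. Then
$$\frac{\bar K(t)}{\bar G_s(t)}=1-\int_{(0,t)}(e-1)\,d\kappa.$$
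The measure $d\kappa$ is nonnegative, and it is nonzero on $(0,t)$ if $N_0(0,t)>0$.

**Theorem 4.1:** For every $a$ and every $\theta$,
$$s^-(K_a;\theta)\le s^-(S_a;\theta),\qquad s^+(S_a;\theta)\le s^+(K_a;\theta).$$
Each inequality is strict when the corresponding $t=a\sigma s^\pm(S_a;\theta)$ is finite and $\Pr(0<C<t)>0$. In particular, $K_a$ is inadmissible.

*Proof:* *Outliers.* Suppose that $s=\sigma s^+(S_a;\theta)$ is finite, and let $t=as$. Take
$$F=(1-\varepsilon)P_{\sigma,\nu}+\varepsilon\delta_{\{x\}},\qquad x>t.$$
Then $Y(t)>0$, and $e(t)=1$ by (2.1).

On $(0,t]$ the law $M_sF$ has $G_s$-density $(1-\varepsilon)m$. This is nonincreasing, and it is strictly decreasing near zero because $\Pr(C>0)>0$. So $M_sF(0,u]-G_s(u)$ is a concave and nonlinear function of $G_s(u)$ which vanishes at $u=0$ and $u=t$. It is therefore positive in between, that is, $e<1$ on $(0,t)$.

If $\Pr(0<C<t)>0$, Lemma 4.1 gives $\bar K(t)>b$, and right continuity gives $K_a(F)>s$. Otherwise $\Pr(C\ge t)>0$. Then $\bar K$ is strictly decreasing on $(0,t]$ with $\bar K(t)\ge b$, and $K_a(F)\ge s$.

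*Inliers.* Suppose that $s=\sigma s^-(S_a;\theta)$ is positive, and let $t=as$. Take
$$F=(1-\varepsilon)P_{\sigma,\nu}+\varepsilon\delta_{\{t\}}.$$
Again $Y(t)>0$, and $e(t)=1$ by (2.2). Now $m$ is nondecreasing with mean one, so $M_sF(0,u]\le(1-\varepsilon)G_s(u)$ for $u<t$. Hence $e>1$ on $(0,t)$. By Lemma 4.1, $\bar K(t)\le b$, and $K_a(F)\le s$.

If $\Pr(0<C<t)>0$, then $\bar K(t)<b$. Move the contaminating failure to $t'<t$. This leaves $Y$ unchanged on $[0,t']$, and the new curve has at $t'$ the value
$$\exp\Big(-\int_{(0,t')}dN_1/Y\Big)\{1-\varepsilon/Y(t')\}.$$
Since $Y$ is left continuous, this tends to $\bar K(t)$ as $t'\uparrow t$. For $t'$ close to $t$ we therefore get a law with $K_a\le t'/a<s$.

*Breakdown.* If $s^+(S_a;\theta)=\infty$, then by Lemma 2.2 every number greater than one equals $s^+(S_a;\sigma,\nu,\varepsilon')$ for some $\varepsilon'<\varepsilon$. The first part then gives $s^+(K_a;\theta)=\infty$. The case $s^-(S_a;\theta)=0$ is treated in the same way. □

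*REMARK 4.1:* The theorem concerns errors in whole records, with $G$ specified. Suppose instead that only the lifetimes are contaminated, and that they are then censored independently with unlimited follow-up. In that smaller model $\bar K$ recovers the contaminated lifetime law, and $K_a$ has the same bias as without censoring.

## 5. THE EXPONENTIAL DISTRIBUTION

Let $\bar G(x)=e^{-x}$. In (1.1), a failure at $Z$ scores $1\{Z>as\}$, and a record censored at $Z$ scores $\min(1,e^{Z/s-a})$. The average score is set equal to $e^{-a}$.

Take $\sigma=1$. By Lemma 2.2 and (3.5), short of breakdown the extreme scales solve
$$\Big|1-\frac1s\Big|\int_0^{as}\Pr(C>u)\,e^{-(1-1/s)u}\,du=\begin{cases}\tau(e^a-1), & s=s^+>1,\\ \tau, & s=s^-<1.\end{cases} \tag{5.1}$$
As $\varepsilon\to0$, the two logarithmic biases are asymptotic to $\varepsilon(e^a-1)/E(C\wedge a)$ and $\varepsilon/E(C\wedge a)$. The larger of these is minimized at the median $a=\log2$, whatever the censoring law.

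In Theorem 3.3, $\rho$ solves $(1-1/\rho)\rho^{-1/(\rho-1)}=\tau/q$, and $a=\log\rho/(\rho-1)$.

Table 1 treats a standard exponential $C$, so that half the observations are censored. For the imputed median, (5.1) becomes
$$|s-1|\,\frac{1-2^{1-2s}}{2s-1}=\tau.$$
For the Kaplan–Meier median we list the biases produced by two particular contaminations, so these entries are lower bounds on its maximal biases. A distant outlier gives $(1-\varepsilon)4^{-s}=\frac14-\varepsilon$. A failure placed at the estimated median gives $(1-\varepsilon)4^{-s}=(1+\sqrt{1+16\varepsilon})/8$.

**Table 1. Biases of the Two Medians, Exponential Lifetimes, 50% Censoring**

| $\varepsilon$ | Imputed $\log s^+$ | Imputed $-\log s^-$ | Kaplan–Meier, outliers | Kaplan–Meier, inliers |
|---|---|---|---|---|
| 0.05 | 0.107 | 0.104 | 0.117 | 0.163 |
| 0.10 | 0.230 | 0.219 | 0.257 | 0.313 |
| 0.20 | 0.568 | 0.493 | 0.693 | 0.626 |
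| 0.30 | 1.421 | 0.875 | $\infty$ | 1.027 |

At $\varepsilon=0.05$ the inlier bias of the Kaplan–Meier median is more than 50% larger than that of the imputed median. The Kaplan–Meier median has exploded by $\varepsilon=1/4$, whereas the imputed median stays finite for all $\varepsilon<1/3$.

## 6. PROOFS OF RESULTS

**Proof of Lemma 2.1**

Sufficiency follows by conditioning on $I$ and $I(X)$. For necessity, $\nu_*$ gives $b=E_G\chi(X)$. For a gap $A$, take the mechanism which is an equal mixture of $\nu_*$ and the point mass at $[0,\infty]\setminus A$. It gives
$$\psi(A)G(A)+\int_{A^c}\chi\,dG=b,$$
and so $\psi(A)G(A)=\int_A\chi\,dG$. □

**Proof of Lemma 2.2**

As $s$ increases, neither endpoint of $A/s$ increases. So $G(\cdot\mid A/s)$ decreases stochastically, and $\psi_s(A)$ is nonincreasing. For a gap, $\psi_s(A)$ is continuous in $s$. For points $\{x\}$ it is continuous at a given $s$ except for countably many $x$. Hence $h$ is continuous. Lemma 2.3 gives $h(\sigma)=b$.

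Apart from countably many points, $\chi$ is a mixture of jump functions, so it suffices to prove strict monotonicity for $\chi_a$. Let $s<s'$, $as<x<as'$ and $I\ne\{0,\infty\}$. If $I(x)=\{x\}$, its score falls from $1$ at $s$ to $0$ at $s'$. If $I(x)=(l,l')$, then for $u$ near $x/a$ the odds of its score $\psi_u$ are
$$\frac{G(l'/u)-G(a)}{G(a)-G(l/u)}.$$
This is strictly decreasing in $u$, since $l>0$ or $l'<\infty$. Such pairs $(x,I)$ have positive probability, so $h(s)>h(s')$.

For $F\in\mathbf F(\theta)$,
$$(1-\varepsilon)h(s)\le\int\psi_s\,dF\le(1-\varepsilon)h(s)+\varepsilon.$$
Thus $S_\chi(F)$ lies between the right sides of (2.2) and (2.1). If $s$ is less than the right side of (2.1), then $H=\delta_{\{x\}}$ with $x$ large gives $\int\psi_s\,dF>b$, so $S_\chi(F)\ge s$. If $s$ exceeds the right side of (2.2), then $(1-\varepsilon)h(s)<b$, and a small $x$ gives $S_\chi(F)\le s$. □

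**Proof of Theorem 3.4**

Take $\sigma=1$. By Lemma 2.2, $s^+\le s$ if and only if $b-h(s)\ge\tau(1-b)$, and $s^-\ge s$ if and only if $h(s)-b\ge\tau b$.

For the mechanism $\nu_q$ of Theorem 3.3, $h(s)=q\bar G(as)+(1-q)b$. So $b-h(s)<qb$ and $h(s)-b<q(1-b)$ for all $s$. This proves necessity.

For sufficiency, let $s>1$ and $k\le as$. Then
$$R(c\wedge as)\le R(c\wedge k)\le\{\bar G(c)+\bar G(k)\}/\bar G_s(k).$$
By (3.5), $h(s)\le b\{1-q+\bar G(k)\}/\bar G_s(k)$. Taking $k$ and then $s$ large brings this bound arbitrarily close to $b(1-q)$, uniformly in $\nu$.

For $s<1$ we have $R\ge1$ and $\Pr(C\ge as)\ge q-G(as)$. Hence
$$h(s)-b\ge\{q-G(as)\}\{\bar G(as)-b\},$$
and the right side tends to $q(1-b)$ as $s\to0$. This bound is again uniform in $\nu$. The last assertion of the theorem follows from the first part of Theorem 3.3. □

**Proof of Lemma 4.1**

By the definition of $M_s$,
$$e(u)=\frac{Y(u+)}{\bar G_s(u)}+\int_{[0,u]}\frac{dN_0}{\bar G_s},\qquad e(0)=1.$$
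On $(0,t]$ we therefore have
$$de=\frac{Y}{\bar G_s}\Big(r_s\,du-\frac{dN_1}{Y}\Big),\qquad d\Big(\frac{\bar K}{\bar G_s}\Big)=\frac{\bar K(u-)}{\bar G_s}\Big(r_s\,du-\frac{dN_1}{Y}\Big)=\kappa\,de.$$
Factoring the product integral for $Y$ gives
$$\frac1{\kappa(u)}=\prod_{v<u}\Big(1-\frac{dN_0(v)}{Y(v)-N_1\{v\}}\Big).$$
So $\kappa$ is left continuous and nondecreasing, and $\kappa(t)>\kappa(0+)$ if $N_0(0,t)>0$. Writing $\kappa(u)=\kappa(t)-\int_{[u,t)}d\kappa$ and applying Fubini's theorem,
$$\frac{\bar K(t)}{\bar G_s(t)}-1=\int_{(0,t]}\kappa\,de=\kappa(t)\{e(t)-1\}-\int_{(0,t)}(e-1)\,d\kappa.$$
The first term on the right vanishes. □
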